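# Kernel sum-of-squares bands with Fourier features: mean width saturates at order seven in dimension three and above

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (kSoS) methods learn prediction bands by minimizing mean width under coverage constraints, and low-rank features make them scalable. The width lost through such features has remained unknown for smooth targets that are allowed to vanish. In this work, we determine the limiting order of this loss for Fourier features of degree $r$ on the torus of dimension $d\ge3$. The uniform error of sums of squares is known to saturate at $r^{-4}$. We show that mean width saturates at $r^{-7}$. For every integer $s\ge4$ and every $\eta>0$, the worst excess width over non-negative $C^s$ targets lies between $c\,r^{-7}$ and $C\,r^{-7+12/s+\eta}$. In $L^p$, the limiting order as $s\to\infty$ is $4+3/p$. The proof combines a version of Hilbert's theorem for quartics that are non-negative only on a strip with a slicing principle, which bounds the volume of the region where sums of squares fail. We then study unregularized width minimization from $n$ samples, under a uniform design and two-piece uniform noise. Its worst-case $L^1$ error before calibration, at the best rank not exceeding $n$, has an exponent that tends to $7/(7+d)$ as $s\to\infty$.

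## 1 Introduction

Conformal prediction gives marginal coverage to any prediction band, so the quality of the final intervals depends on how the band was learned. Allain, Da Veiga and Staber (2025, 2026), following Liang (2022), learn it by semi-definite programming. The distances from the point predictor to the two ends of the band are modeled as kernel sums of squares (Marteau-Ferey et al., 2020). Their average is minimized subject to covering every training point.

To handle large samples, Allain et al. (2026) replace the kernel by a low-rank approximation. They leave open the effect of this replacement on the bands. For a linear model the answer would be classical: features of degree $r$ approximate a $C^s$ function to order $r^{-s}$. For sums of squares, the same order follows when the target has a $C^s$ square root. This can fail when the target vanishes, for instance where the noise level drops to zero. A smooth non-negative function need not even be a sum of smooth squares.

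For general non-negative targets, the sharp results available concern the uniform norm, where the order is four (Zhao and Gan, 2026). Mean width is an integral, so it depends both on the size of the error and on the volume of the region where it occurs. We control these two quantities together.

**Contributions.** Section 2 recalls the learning problem and earlier approximation results. Section 3.1 shows that, for Fourier features and $d\ge3$, the order of the excess mean width tends to seven as the smoothness of the target grows, and never exceeds seven. Section 3.2 presents the two tools behind this result. Section 3.3 derives upper and lower convergence rates for the learned bands in a model with bounded noise. No assumption is made on the zeros of the target. Proofs are in Appendix A.

## 2 Kernel SoS bands and their approximation

**Learning the bands.** Let $\widehat m$ be a fixed predictor, with residuals $U_i=Y_i-\widehat m(X_i)$. Before calibration, the band is $[\widehat m-f_{\rm low},\widehat m+f_{\rm up}]$. Each of the two functions has the form $\phi(x)^\top A\phi(x)$, where $\phi$ is a feature map and $A\succeq0$. Without a symmetry penalty the two sides are learned separately, so we discuss the upper one. Split conformal calibration is applied afterwards, and its guarantee does not depend on the features.

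**Low-rank features.** We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with the uniform probability measure. Let $\mathcal T_r$ be the space of real trigonometric polynomials of degree at most $r$ in each variable. Its dimension is $M=(2r+1)^d$, and the associated kSoS cone is
$$\Sigma_r=\Big\{\sum_i g_i^2:\ g_i\in\mathcal T_r\Big\}.$$
These features describe the truncated Mercer expansion of any translation-invariant periodic kernel with a positive, radially decreasing spectrum, such as a periodized Matérn kernel. Indeed, the span of its leading eigenfunctions lies between two spaces $\mathcal T_r$ of comparable degree.

**Known approximation orders.** Fast rates are available for targets assumed to be sums of smooth squares (Rudi and Ciliberto, 2021; Woodworth et al., 2022). Without that assumption, Bach and Rudi (2023) obtain the uniform order two for trigonometric polynomials, using the method of Fang and Fawzi (2021). Zhao and Gan (2026, Section 10.4) prove that the sharp order on the torus is four. They complete cubic Taylor polynomials to sums of squares and give a matching quartic obstruction. The special role of four derivatives goes back to Fefferman and Phong (1978).

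**Where sums of squares fail.** Delzell (1980) showed that the points at which a fixed non-negative polynomial is not a sum of squares of regular rational functions form a set of codimension at least three. That statement gives no bound on degrees or approximation errors. Our volume estimates are a quantitative counterpart, uniform in the coefficients.

## 3 Mean width of low-rank kSoS bands

### 3.1 Approximation order

For an integer $s\ge4$, let $\mathcal F_s$ be the set of non-negative $C^s$ functions on $\mathbb T^d$ whose partial derivatives of order at most $s$ are bounded by one. Define
$$E_p(r,s)=\sup_{f\in\mathcal F_s}\ \inf\{\|\sigma-f\|_p:\ \sigma\in\Sigma_r,\ \sigma\ge f\}.$$
Thus $E_1(r,s)$ is the worst excess mean width, on one side, of the narrowest kSoS band containing the target band.

**Theorem 3.1 (Approximation order).** *Let $d\ge3$, $s\ge4$, $1\le p<\infty$ and $\eta>0$. There are $c,C>0$, depending only on these parameters, such that for all $r\ge1$,*
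$$c\,r^{-4-3/p}\ \le\ E_p(r,s)\ \le\ C\,r^{-4-(3-12/s)/p+\eta}.$$
*The lower bound holds without the constraint $\sigma\ge f$. In addition, $E_1(r,5)\le C\,r^{-5+\eta}$.*

In particular, every non-negative $C^\infty$ function has kSoS majorants with excess width $O(r^{-7+\eta})$ for every $\eta>0$. No class $\mathcal F_s$ admits an exponent larger than seven. At $s=5$, sums of squares still attain the exponent of linear approximation, which they cannot do in the uniform norm.

### 3.2 Local defects

Write $Q(y,\rho)$ for the axis-parallel cube with center $y$ and half-side $\rho$. For a continuous function $f$ on a cube $Q$, define its *defect*
$$\delta_J(f;Q)=\min_\sigma\ \sup_Q|f-\sigma|,$$
where $\sigma$ ranges over sums of squares of algebraic polynomials of degree at most $J$.

Our first tool gives three situations where non-negativity on a larger cube makes the defect negligible.

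**Proposition 3.2 (Local Hilbert theorem).** *Suppose that $\nu=1$, or $(\nu,k)=(2,4)$, or $k=3$. For every $N$ there are $J,C$ with the following property. If $L\ge1$ and $P$ is a polynomial of degree at most $k$ in $\nu$ variables with $0\le P\le1$ on $Q(0,L)$, then*
$$\delta_J(P;Q(0,1))\le CL^{-N}.$$

The first case is classical, and the third is a compactly supported variant of the cubic completion of Zhao and Gan (2026). The second needs a new argument, because Hilbert's theorem on bivariate quartics requires non-negativity on the whole plane.

Our second tool says that approximation on $j$-dimensional slices extends to all variables outside a region of codimension $j+1$.

**Proposition 3.3 (Slicing).** *Fix integers $1\le j<d$ and $k,J_0,N$. There is a constant $C$ with the following property. Let $P$ be a polynomial of degree at most $k$ on $\mathbb R^d$ with $|P|\le1$ on $Q(0,2h)$. Let $K\ge1$ and $0<K\rho\le h$. Suppose that $\delta_{J_0}(P|_B;B)\le\varepsilon$ for every axis-parallel $j$-dimensional cube $B$ of half-side $K\rho$ centered in $Q(0,h)$. Then*
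$$\operatorname{vol}\big\{y\in Q(0,h):\ \delta_N(P;Q(y,\rho))\ge\varepsilon+CK^{-N}\big\}\le Ch^d\,(K\rho/h)^{j+1}.$$

The proof uses the generic smoothness of semialgebraic choices of squares. Scheiderer (2018) used generic smoothness for a different purpose, to rule out semi-definite representations.

These results explain the exponent. Take a polynomial target and $\rho\approx1/r$, and ignore arbitrarily small powers of $\rho$. Cubic Taylor approximation bounds the defect by $\rho^4$ everywhere. Quartic approximation on planes shows that it exceeds $\rho^5$ only on a volume $\rho^3$. Slicing by lines shows that it is negligible outside a volume $\rho^2$. Its integral is therefore of order at most
$$\rho^4\cdot\rho^3+\rho^5\cdot\rho^2\asymp\rho^7.$$

### 3.3 Convergence of the learned bands

Let $X$ be uniform on $\mathbb T^d$ and let $\epsilon$ be independent and uniform on $[-1,1]$. Suppose that
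$$U=f_{\rm up}(X)\,\epsilon_+-f_{\rm low}(X)\,\epsilon_-,\qquad f_{\rm up},f_{\rm low}\in\mathcal F_s.$$
Write $f=f_{\rm up}$. From $n$ independent observations, take any solution
$$\widehat\sigma\in\operatorname*{arg\,min}\Big\{\frac1n\sum_{i=1}^n\sigma(X_i):\ \sigma\in\Sigma_r,\ \ \sigma(X_i)\ge U_i\ \text{ for all } i\Big\}.\tag{1}$$
This is the learning problem of Allain et al. (2026) with the rank as its only regularization. Set $\gamma=5$ if $s=5$, and $\gamma=7-12/s$ otherwise.

**Theorem 3.4 (Convergence rates).** *Let $d\ge3$, $s\ge4$ and $\eta>0$, and let $n$ be large enough in terms of these parameters.*

1. *For $r=\lfloor n^{1/(\gamma+d)}\rfloor$ and every $f\in\mathcal F_s$, with probability at least $1-2/n$,*
$$\|\widehat\sigma-f\|_1\le C\,n^{-\gamma/(\gamma+d)+\eta}.$$
2. *For every $r\ge1$ with $(2r+1)^d\le n$, there is $f\in\mathcal F_s$ such that, with probability at least $1/2$,*
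$$\|\widehat\sigma-f\|_1\ge c\,n^{-7/(7+d)}/\log n.$$
3. *Replace $U_i$ by $1+(U_i)_+$ in (1), and take $r=\lfloor(n/\log n)^{1/(s+d)}\rfloor$. For every $f\in\mathcal F_s$, with probability at least $1-2/n$,*
$$\|\widehat\sigma-1-f\|_1\le C\,(\log n/n)^{s/(s+d)}.$$

The classical exponent for a support boundary of smoothness $s$ is $s/(s+d)$ (Korostelev and Tsybakov, 1993). Problem (1) reaches it, up to $\eta$, for $s=4,5$, and misses it for every $s\ge8$. The third statement identifies the cause. Shifting the residuals removes the saturation, but $\widehat\sigma-1$ is no longer certified to be non-negative. This remedy is compatible with the additive calibration of Allain et al. (2026), which absorbs a constant common to both sides.

## 4 Conclusion

For Fourier features in dimension at least three, the mean width of kSoS bands saturates at order seven. Four orders come from the size of the worst local obstruction, and three from the small volume it occupies.

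Several limitations remain. For finite $s\ge6$, we locate the exponent only between $7-12/s$ and $7$, and we conjecture that it equals $\min(s,7)$. We do not determine the order in dimension two. We also do not treat data-dependent Nyström features or norm regularization.

## A Proofs

The proofs appear in the following order:

- A.1: Local Hilbert theorem (Proposition 3.2)
- A.2: Slicing (Proposition 3.3)
- A.3: Upper bounds (Theorem 3.1)
- A.4: Lower bound (Theorem 3.1)
- A.5: Convergence rates (Theorem 3.4)

Constants $c,C$ may change from line to line. They depend only on fixed dimensions, degrees and exponents. The words quadratic, cubic and quartic include lower degrees.

### A.1 Local Hilbert theorem

**Lemma A.1.** *(a) Let $K\ge1$. If a vector-valued function $G$ satisfies $|\partial^\alpha G|\le C(K\rho)^{-|\alpha|}$ on $Q(y,\rho)$ for $|\alpha|\le J+1$, then $\delta_J(|G|^2;Q(y,\rho))\le C'K^{-J-1}$.*

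*(b) Suppose that $P=\sum_iw_ig_i^2\le C$ on $Q(0,L)$, where the $g_i$ are polynomials of bounded degree. Suppose also that the weights are* slow at scale $L$*, meaning that $w_i\ge c$ and $|\partial^\alpha w_i|\le C_\alpha L^{-|\alpha|}$ on this cube for all $\alpha$. Then $G=(\sqrt{w_i}\,g_i)_i$ satisfies $|\partial^\alpha G|\le C'_\alpha L^{-|\alpha|}$ there.*

*Proof.* For (a), replace $G$ by its Taylor polynomial of degree $J$. For (b), the vector $g=(g_i)$ is bounded on the cube. Equivalence of norms on polynomials, applied to $\langle g,u\rangle$ for unit vectors $u$, gives $|\partial^\alpha g|\le C_\alpha L^{-|\alpha|}$. Leibniz's rule concludes. ∎

Neither bound depends on the number of squares. The resulting defect bounds also pass to limits, since $\delta_J$ is $1$-Lipschitz for the uniform norm.

The next lemma is the main algebraic step. Working with three zeros and the conics through them follows the approach of Choi and Lam (1977) to Hilbert's theorem.

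**Lemma A.2 (Quartics on a strip).** *Let $\mathcal P$ be the cone of quartics in $(x,y)$ that are non-negative on $|y|\le1$. Let $\mathcal K\subset\mathcal P$ be the convex cone generated by the polynomials $(1-y^2)\ell^2$, with $\ell$ affine, and by the quartics that can be written as*
$$\frac{(1+y)\sigma_1+(1-y)\sigma_2}{1+\theta y},\qquad|\theta|<1,\tag{2}$$
*where $\sigma_1,\sigma_2$ are sums of squares of quadratics. Then $\mathcal P=\overline{\mathcal K}$.*

*Proof.* **First step: three zeros.** We show that $P\in\mathcal P$ belongs to $\mathcal K$ if it has three non-collinear zeros in the open strip.

Let $b_1,b_2,b_3$ be the barycentric coordinates of these zeros, and put $\Pi=b_1b_2b_3$. The quadratics vanishing at the three points form the space $V=\operatorname{span}(b_2b_3,b_3b_1,b_1b_2)$. The cubics vanishing there together with their gradients are the multiples of $\Pi$. Both facts follow by writing polynomials as forms in $b_1,b_2,b_3$.

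Restriction to the line $y=1$ is injective on $V$. Indeed, an element of its kernel is $(1-y)\ell$, where the affine function $\ell$ vanishes at three non-collinear points. Hence $V$ restricts onto all quadratics in $x$.

The polynomial $P(\cdot,1)$ is non-negative, so it is a sum of squares of such quadratics. There is therefore a sum of squares $\sigma_+$ of elements of $V$ that agrees with $P$ on $y=1$. Both $P$ and $\sigma_+$ vanish with their gradients at the three zeros, and so does the cubic $(\sigma_+-P)/(1-y)$. The same argument applies to $y=-1$. We obtain real numbers $t_\pm$ and sums of squares
$$\sigma_+=P+t_+(1-y)\Pi,\qquad \sigma_-=P+t_-(1+y)\Pi.$$

If $P\ge0$ on $\mathbb R^2$, it is a sum of squares of quadratics (Hilbert, 1888), and has the form (2) with $\theta=0$. Otherwise, take a point where $P<0$, so that $|y|>1$. Both $t_+(1-y)\Pi$ and $t_-(1+y)\Pi$ are positive there. Multiplying them shows that $t_+t_-<0$. Consequently,
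$$|t_-|(1+y)\sigma_++|t_+|(1-y)\sigma_-=\big(|t_-|(1+y)+|t_+|(1-y)\big)P,$$
which gives (2).

**Second step: duality.** Consider the functionals $P\mapsto P(x,y)/(1+x^4)$ with $|y|\le1$. Their closure adds a single functional $\Lambda_\infty$, the coefficient of $x^4$. This compact set lies in the hyperplane $\Lambda(1+x^4)=1$. It therefore generates a closed convex cone, which is the dual cone $\mathcal P^*$.

Suppose that $\mathcal P\ne\overline{\mathcal K}$, and choose $\Lambda_1\in\mathcal K^*\setminus\mathcal P^*$. Let $\Lambda_0$ be integration over $[-1,1]^2$. It is positive on $\mathcal P\setminus\{0\}$, so it lies in the interior of $\mathcal P^*$. The segment from $\Lambda_0$ to $\Lambda_1$ meets the boundary of $\mathcal P^*$ at some $\Lambda\ne\Lambda_1$. Thus $\Lambda>0$ on $\mathcal K\setminus\{0\}$, while $\Lambda(P)=0$ for some non-zero $P\in\mathcal P$.

Write $\Lambda$ as a positive combination of point evaluations plus a non-negative multiple of $\Lambda_\infty$. All the evaluation points are zeros of $P$. If those in the open strip were contained in a line $\ell=0$, we would have $\Lambda((1-y^2)\ell^2)=0$, which is impossible. So $P$ has three non-collinear zeros in the open strip. The first step gives $P\in\mathcal K$, hence $\Lambda(P)>0$, a contradiction. ∎

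**Lemma A.3 (Cubics).** *There is $R_\nu$ such that every cubic non-negative on $Q(0,R_\nu)\subset\mathbb R^\nu$ lies in the closed convex cone generated by the polynomials $(1\pm z_l)\ell^2$, with $\ell$ affine and $1\le l\le\nu$.*

*Proof.* Let $\Lambda$ be a functional on cubics that is non-negative on these generators. By duality, it suffices to represent $\Lambda$ by a positive measure on a cube of fixed size. After adding an arbitrarily small multiple of evaluation at zero and rescaling, we may assume $\Lambda(1)=1$.

The form $\|\ell\|^2=\Lambda(\ell^2)$ is non-negative, and $|\Lambda(z_l\ell^2)|\le\|\ell\|^2$. Polarization gives $|\Lambda(z_l\ell\ell')|\le\|\ell\|\|\ell'\|$. Let $\mu=\Lambda(z)\in[-1,1]^\nu$. Write $z-\mu=\sum_iw_ie_i$ in an orthonormal basis for which the matrix $(\Lambda(w_iw_j))$ is diagonal, equal to $S=\operatorname{diag}(\lambda_i^2)$ with $\lambda_i\ge0$. Then
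$$|\Lambda(w_k\ell\ell')|\le2\sqrt\nu\,\|\ell\|\|\ell'\|.$$
In particular $\lambda_k\le2\sqrt\nu$, and $T_{ijk}=\Lambda(w_iw_jw_k)$ satisfies $|T_{ijk}|\le2\sqrt\nu\,\lambda_i\lambda_j$ for every ordering of the indices.

Take each ordered triple with $T_{ijk}\ne0$, and relabel it so that $\lambda_k$ is largest. For each pair of signs $a,b$, put
$$v=a\lambda_ie_i+b\lambda_je_j+\lambda_ke_k,\qquad \tau=\frac{ab\,T_{ijk}}{24\lambda_i\lambda_j\lambda_k},\qquad \beta=\frac1{36\nu^3}.$$
Let $\xi$ be the centered random variable whose two values solve $\xi^2=(\tau/\beta)\xi+\beta$. It has variance $\beta$ and third moment $\tau$. Since $|\tau|\le C/\lambda_k$ and $|v|\le3\lambda_k$, we have $|\xi v|\le C$.

Take these variables independent and sum the at most $4\nu^3$ vectors $\xi v$. Third moments add, and
$$\sum_{a,b}ab\,v^{\otimes3}=24\lambda_i\lambda_j\lambda_k\operatorname{sym}(e_i\otimes e_j\otimes e_k).$$
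So the sum has third moment tensor $T$. Its covariance is at most $S$, because $vv^\top\preceq9S$. Add an independent, symmetric, bounded vector with the missing covariance, and then add $\mu$. The resulting random vector is bounded in terms of $\nu$ and represents $\Lambda$ on cubics. ∎

*Proof of Proposition 3.2.* We may assume that $L$ is large and $P\ne0$.

If $\nu=1$, the Markov–Lukács theorem gives $P=\sigma_0+(1-x^2/L^2)\sigma_1$, with sums of squares of degree at most $k+1$. The weights are slow at scale $L/2$, so Lemma A.1 applies. If $k=3$, Lemma A.3 gives, after dilation, weights that are slow at scale $L/(2R_\nu)$, and we conclude in the same way.

Now let $(\nu,k)=(2,4)$. Let $a_j$ be the maximum on the unit circle of the absolute value of the degree-$j$ part of $P$. Fix a small absolute constant $\varepsilon>0$. There are $R\in[cL,L/2]$ and $j$ such that
$$a_iR^i\le\varepsilon a_jR^j\qquad\text{for all }i\ne j.$$
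Indeed, the ratio of two non-zero terms lies in $[\varepsilon,1/\varepsilon]$ only for $\log R$ in an interval of bounded length, and there are at most ten pairs.

Rotate, dilate by $R$, and divide by $a_jR^j\le C$. This gives a quartic $\widetilde P$ that is non-negative on the disk of radius two and satisfies
$$\widetilde P(x,y)=\pm x^j+O(\varepsilon)\qquad\text{for complex }|x|\le1,\ |y|\le\varepsilon.$$
Evaluation at $(\pm1,0)$ shows that $j$ is even and the sign is positive.

- If $j=0$, then $\widetilde P$ is itself a slow weight.
- If $j=4$, then $\widetilde P>0$ for real $|x|\ge1$ and $|y|\le\varepsilon$, because its leading term in $x$ dominates. Hence $\widetilde P\ge0$ on the whole strip $|y|\le\varepsilon$. Lemma A.2 applies, and its weights are slow on the middle half of the strip, uniformly in $\theta$.

In both cases, Lemma A.1 applies at scale $cR$ in the original variables.

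If $j=2$, Rouché's theorem shows that $\widetilde P(\cdot,y)$ has exactly two roots in the unit disk, both of modulus below $1/2$. Weierstrass preparation gives
$$\widetilde P=u(x,y)\big((x-b(y))^2+e(y)\big),$$
with $u,b,e$ holomorphic and real at real points. The functions $b,e$ are bounded, and the maximum principle on $|x|\le1$ bounds $u$ and $1/u$. At real points, $u>0$ and $e\ge0$.

On $|y|\le R^{-1/2}$, replace $e$ by its Taylor polynomial of degree $2N$ plus $CR^{-N}$. This polynomial is non-negative there and differs from $e$ by $O(R^{-N})$. Apply Markov–Lukács and Lemma A.1(b) to it. In the original variables, we get $P=|G|^2+O(R^{-N})$ on $Q(0,1)$, with $|\partial^\alpha G|\le C_\alpha R^{-|\alpha|/2}$. Lemma A.1(a) with $J=2N$ finishes the proof. ∎

### A.2 Slicing

A semialgebraic set or map has *bounded complexity* if it is described by boundedly many polynomial conditions of bounded degree, with arbitrary coefficients. Projections, closures, derivatives and $C^N$ cell decompositions preserve this property (van den Dries, 1998). We also use the following volume bound (Wongkew, 1993; Yomdin and Comte, 2004).

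**(V)** If $W\subset[-1,1]^\nu$ has bounded complexity and dimension at most $i$, then its $t$-neighborhood has volume at most $Ct^{\nu-i}$ for $0<t\le1$.

**Lemma A.4.** *Let $Z\subset[-1,1]^d$ be compact and of bounded complexity. Let $1\le j<d$ and $0<\ell\le1$. Then either $\operatorname{vol}Z\le C\ell^{j+1}$, or, after permuting coordinates, $Z$ contains the graph of a $C$-Lipschitz map of bounded complexity from a $(d-j)$-dimensional cube of half-side $\ell$ to $\mathbb R^j$.*

*Proof.* Suppose that there is no such graph. Let $W\subset Z$ be compact, of bounded complexity, and of dimension $i\ge d-j$.

At a smooth $i$-dimensional point of $W$, choose a largest Plücker coordinate of the tangent plane. Over the corresponding coordinate $i$-plane, the tangent plane is the graph of a matrix with entries bounded by one. Partition $W$ according to this choice, and decompose each part into $C^1$ cells adapted to its projection. This writes $W$ as the union of a set of dimension below $i$ and boundedly many graphs with bounded derivative over open sets $O\subset\mathbb R^i$.

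No such $O$ contains a cube of half-side $\ell$, since fixing $i-(d-j)$ coordinates would produce a forbidden graph. Every point of $O$ is therefore within $C\ell$ of $\partial O$. The map is Lipschitz along the segment to a nearest boundary point. So every point of the graph is within $C\ell$ of its frontier, which lies in $W$ and has dimension below $i$.

Thus $W$ lies within $C\ell$ of a compact subset of bounded complexity and smaller dimension. Starting from $Z$ and iterating at most $j+1$ times, we reach dimension at most $d-j-1$. Now (V) gives the volume bound, which is trivial if $C\ell>1$. ∎

**Lemma A.5.** *Let $F$ be a map of bounded complexity on $[-1,1]^\nu$ with $|F|\le C$, and fix $N$. There is a subcube of half-side $c$ on which $F$ is $C^{N+1}$ and its derivatives up to that order are bounded by $C'$.*

*Proof.* A set of bounded complexity whose volume is bounded below contains a cube whose side is bounded below. This follows from (V) applied to its boundary. We may therefore first pass to a subcube on which $F$ is $C^{N+1}$.

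Let $g$ be a bounded $C^1$ function of bounded complexity on the current cube. It has boundedly many intervals of monotonicity on each axis-parallel line, so $\int|\nabla g|\le C$. Hence $|\nabla g|\le C'$ on at least half of the cube, and therefore on a smaller cube of side bounded below. Apply this successively to the coordinates of $F$ and to their finitely many derivatives, in increasing order. ∎

*Proof of Proposition 3.3.* All the defects involved are at most one, so we may assume that $\varepsilon\le1$ and that $K$ is large. For a threshold $\tau$, let
$$Z=\{y\in Q(0,h):\ \delta_N(P;Q(y,\rho))\ge\tau\}.$$
This set is compact. It is defined by quantifying over a Gram matrix and a point of the cube, so its complexity is bounded independently of $P,\rho,h,\tau$.

Apply Lemma A.4 after dilation, with $\ell=K\rho/h$. If the stated volume bound fails, $Z$ contains a $C$-Lipschitz graph $\{(v(w),w):w\in Q(w_0,K\rho)\}$ of bounded complexity, with $v(w)\in\mathbb R^j$.

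By hypothesis, for each $w$ there is a vector $G_w$ of polynomials of degree at most $J_0$ such that
$$\big|\,|G_w(z)|^2-P(v(w)+K\rho z,w)\big|\le\varepsilon\qquad\text{for }z\in[-1,1]^j.$$
Factoring a Gram matrix shows that a fixed number of components suffices. The admissible coefficient vectors then form a non-empty compact set, bounded uniformly in $w$. Choose its lexicographic minimum, so that $w\mapsto G_w$ has bounded complexity.

Apply Lemma A.5, after dilation, to the bounded map
$$w\mapsto\big((v(w)-v(w_0))/(K\rho),\ G_w\big).$$
On some cube $Q(w_1,cK\rho)$, its derivatives of order $|\alpha|\le N+1$ are $O((K\rho)^{-|\alpha|})$. Put $y=(v(w_1),w_1)\in Z$ and
$$G(v,w)=G_w\Big(\frac{v-v(w)}{K\rho}\Big).$$
For large $K$, every $(v,w)\in Q(y,\rho)$ satisfies $w\in Q(w_1,cK\rho)$ and $|v-v(w)|\le C\rho\le K\rho$. Thus $\big||G|^2-P\big|\le\varepsilon$ on $Q(y,\rho)$, and Lemma A.1(a) gives
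$$\delta_N(P;Q(y,\rho))\le\varepsilon+C_0K^{-N-1}.$$
The constant $C_0$ does not depend on $\tau$. For $\tau=\varepsilon+2C_0K^{-N}$, this contradicts $y\in Z$. ∎

### A.3 Upper bounds

Let $f\in\mathcal F_s$, viewed as a periodic function on $\mathbb R^d$. We may assume that $\eta<1/4$ and that $r$ is large. Set
$$\rho=\frac{2\pi}{\lceil r^{1-\eta}\rceil},\qquad K=\rho^{-\eta},\qquad R=K^2\rho.$$
Choose an integer $N\ge s/\eta$, so that $K^{-N}\le R^s$. Let $J\ge N$ be large enough for the applications of Proposition 3.2 below, and put $D(y)=\delta_J(f;Q(y,\rho))$. Volumes are taken over one period.

**First step: distribution of the defect.** The cubic Taylor polynomial of $f$ at $y$, plus $CR^4$, is non-negative on $Q(y,R)$. Proposition 3.2 gives
$$D\le C_1R^4.\tag{3}$$

Now let $s\ge5$ and $C_1R^s\le\lambda\le C_1R^4$, enlarging $C_1$ as needed. Cover a period by $O(h^{-d})$ cubes of half-side $h=c\lambda^{1/s}$, where $c$ is small and $C_1$ is large enough that $h\ge R$. On the double of each cube, the Taylor polynomial of degree $s-1$ plus $Ch^s$ is a polynomial $P$ with
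$$P\ge0,\qquad |P-f|\le\lambda/4,$$
and with bounded derivatives.

We apply Proposition 3.3 to a constant multiple of $P$. Each slice $B$ of half-side $K\rho$ lies in a concentric slice of half-side $R$, on which $P\ge0$.

- For $j=1$, Proposition 3.2 gives the hypothesis with $\varepsilon=CK^{-N}$.
- For $j=2$, the quartic Taylor polynomial of $P$ on the slice, plus $CR^5$, is non-negative on the larger slice. Proposition 3.2 gives the hypothesis with $\varepsilon=CR^5$.

Summing over the cubes, we obtain
$$\operatorname{vol}\{D>\lambda\}\le\begin{cases}CR^2\lambda^{-2/s}&\text{if }\lambda\ge C_1R^s,\\[2pt] CR^3\lambda^{-3/s}&\text{if }\lambda\ge C_1R^5.\end{cases}$$
Integrate against $p\lambda^{p-1}d\lambda$. Since $p>3/s$, this gives
$$\|D\|_p^p\le C\big(R^{sp}+R^{5p+2-10/s}+R^{4p+3-12/s}\big)\le CR^{4p+3-12/s}.\tag{4}$$
Indeed, the first two exponents exceed the third by $(s-4)(p-3/s)$ and $p-1+2/s$. For $s=4$, the final bound in (4) follows directly from (3).

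**Second step: the refinement for $s=5$.** We prove
$$\|D\|_1\le CR^5\log^2(1/R).\tag{5}$$
Let $a(y)=\max_{|e|=1}|\partial_e^4f(y)|$. The argument for (3) gives
$$D(y)\le C(a(y)+R)R^4.$$

Call $y$ *flat* if the quartic Taylor polynomial $T$ at $y$ satisfies $|T-f(y)|\le f(y)/2$ on $Q(y,R)$. Then $T$ is $f(y)$ times a slow weight, so $D(y)\le CR^5$ by Lemma A.1. To prove (5), it therefore suffices to show, for each dyadic $a\in[R,C]$, that
$$\operatorname{vol}\{y\text{ not flat}:\ a\le a(y)\le2a\}\le C(R/a)\log(1/R).\tag{6}$$

Cover a period by $O(a^{-d})$ cubes of half-side $ca$, and consider one that meets this set. The fourth derivatives are Lipschitz. Hence there is a spherical cap of fixed radius such that $|\partial_e^4f|\ge a/2$ throughout the cube, for all $e$ in the cap. Choose finitely many directions in the cap whose evaluations control all homogeneous polynomials of degree at most four. Rotating a fixed configuration makes the constants uniform.

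If $y$ is not flat, then $R^i|\partial_e^if(y)|>cf(y)$ for one of these directions and some $1\le i\le4$. So for some $0\le l\le3$, the function $g=\partial_e^lf$ satisfies
$$|\partial_eg(y)|\ge c|g(y)|/R.\tag{7}$$

Consider a segment in the cube parallel to $e$. By Rolle's theorem, $|g|$ has boundedly many intervals of monotonicity on it. Since $|\partial_e^{4-l}g|\ge a/2$, the divided-difference sublevel estimate bounds the length of $\{|g|\le R^5\}$ by
$$C(R^5/a)^{1/(4-l)}\le CR.$$
On the rest of the segment, $\log|g|$ has total variation $O(\log(1/R))$. Thus (7) holds on a set of length $O(R\log(1/R))$. Integrating over a cross-section of measure $O(a^{d-1})$ and summing over cubes proves (6).

**Third step: gluing.** Choose a smooth $\chi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\chi(x-z)^2=1$. By averaging over translations, there is a grid $\Gamma\subset\mathbb T^d$ of mesh $\rho$ with
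$$\rho^d\sum_{y\in\Gamma}D(y)^p\le C\|D\|_p^p.$$
Let $\sigma_y$ attain the defect on $Q(y,\rho)$. Put $\chi_y(x)=\chi((x-y)/\rho)$ and
$$\widetilde\sigma=\sum_{y\in\Gamma}\chi_y^2\,(\sigma_y+D(y)).$$
Then $f\le\widetilde\sigma\le f+2\sum_y\chi_y^2D(y)$. Jensen's inequality gives $\|\widetilde\sigma-f\|_p\le C\|D\|_p$.

The function $\widetilde\sigma$ is a sum of $O(\rho^{-d})$ squares $(\chi_yg)^2$, where each $g$ has degree at most $J$ and is bounded on $Q(y,\rho)$. Hence $|\partial^\alpha(\chi_yg)|\le C_\alpha\rho^{-|\alpha|}$ for every $\alpha$. For every $q$, Jackson's theorem approximates $\chi_yg$ uniformly by an element of $\mathcal T_r$ within $C_q(r\rho)^{-q}\le C'_qr^{-\eta q}$.

Take $q\ge(d+8)/\eta$, replace each $\chi_yg$ by its approximation, and add $Cr^{-8}$. This gives $\sigma\in\Sigma_r$ with
$$\sigma\ge f,\qquad \|\sigma-f\|_p\le C\|D\|_p+Cr^{-8}.$$
Finally, $R\le Cr^{-1+3\eta}$. Substituting (4) or (5) and renaming $\eta$ proves both upper bounds of Theorem 3.1. ∎

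### A.4 Lower bound

We use a rescaled quartic obstruction, as in the uniform theory. The polynomial
$$q(v)=1+v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2-4v_1v_2v_3$$
is non-negative and is not a sum of squares (Choi and Lam, 1977). Sums of squares of quadratics form a closed cone. Their uniform distance from $q$ on the unit ball is therefore at least some $c_0>0$.

For $0<t\le1/r$, let
$$f_t(x)=t^4\,q\Big(\frac{\sin x_1}t,\frac{\sin x_2}t,\frac{\sin x_3}t\Big).$$
This is a non-negative element of $\mathcal T_2$ with bounded coefficients. Thus $cf_t\in\mathcal F_s$ for a constant $c$ independent of $t$.

First let $d=3$. Suppose that $\sigma=|G|^2\in\Sigma_r$, with the components of $G$ in $\mathcal T_r$, and that $\varepsilon=\|\sigma-f_t\|_\infty\le t^4$. Then $|G(x)|\le C(t+|x|)^2$ on $\mathbb R^3$.

Take a Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]^3$. We have $G=G*(r^3\psi(r\,\cdot))$. For $|\alpha|=3$ and $|x|\le1/r$, it follows that
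$$|\partial^\alpha G(x)|\le r^3\int|\partial^\alpha\psi(z)|\,|G(x-z/r)|\,dz\le Cr.$$
So on the unit ball, the bounded function $v\mapsto t^{-2}G(tv)$ is within $Crt$ of a vector $T(v)$ of quadratics. Since $t^{-4}f_t(tv)=q(v)+O(t^2)$, we get
$$c_0\le\sup_{|v|\le1}\big||T(v)|^2-q(v)\big|\le\varepsilon t^{-4}+Crt.$$
Choose $t=\kappa/r$ with $\kappa$ a small constant. Then every $\sigma\in\Sigma_r$ satisfies $\|\sigma-f_t\|_\infty\ge cr^{-4}$.

Nikolskii's inequality states that $\|u\|_\infty\le Cr^{3/p}\|u\|_p$ for $u\in\mathcal T_{2r}$ on $\mathbb T^3$. Hence
$$\|\sigma-f_t\|_p\ge cr^{-4-3/p}.$$
For $d>3$, apply this bound with the other coordinates fixed, and integrate over them. ∎

### A.5 Convergence rates

Write $\mathbb P_n$ for the empirical mean. The minimum in (1) is attained: after restricting the Gram matrix to the span of the observed feature vectors, the objective has compact sublevel sets.

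**Discretization.** Let $V$ be the product de la Vallée Poussin kernel that reproduces $\mathcal T_{2r}$. It satisfies $\|V\|_1\le C$, $\|V\|_\infty\le Cr^d$ and $\|\nabla V\|_\infty\le Cr^{d+1}$. Suppose that $r^d\le n$. Apply Bernstein's concentration inequality on a grid of size polynomial in $n$. With probability at least $1-1/n$,
$$\sup_y|\mathbb P_nV(\cdot-y)-1|\le\kappa_n:=C\Big(\sqrt{r^d\log n/n}+r^d\log n/n\Big).$$
Since $u=u*V$, on this event
$$\Big|\mathbb P_nu-\int u\Big|\le\kappa_n\|u\|_1\qquad\text{for all }u\in\mathcal T_{2r}.\tag{8}$$

**Statement 1.** The sets $\{(x,t):t>u(x)\}$, for $u\in\mathcal T_{2r}$, have VC dimension $O(r^d)$. With probability at least $1-1/n$, each such set containing no observation has probability at most $Cr^d\log n/n$ (Blumer et al., 1989). Since $\widehat\sigma\ge0$ and $f\le1$, a new observation satisfies
$$\mathbb P(U>\widehat\sigma(X)\mid X=x)\ge\tfrac12(f-\widehat\sigma)_+(x).$$
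Consequently,
$$\int(f-\widehat\sigma)_+\le Cr^d\log n/n.\tag{9}$$

Let $\sigma^*\ge f$ be the majorant from Theorem 3.1, and put $u=\widehat\sigma-\sigma^*$. As $\sigma^*$ is feasible, $\mathbb P_nu\le0$. For large $n$ we have $\kappa_n\le1/2$, so (8) gives $\int u\le\|u\|_1/2$. Since $\|u\|_1=\int u+2\int u_-$,
$$\|u\|_1\le4\int u_-\le4\int(\sigma^*-f)+4\int(f-\widehat\sigma)_+.$$
Therefore
$$\|\widehat\sigma-f\|_1\le5\|\sigma^*-f\|_1+Cr^d\log n/n.\tag{10}$$
Substituting $\|\sigma^*-f\|_1\le Cr^{-\gamma+\eta}$ and the value of $r$ proves the claim.

**Statement 2.** If $r\le n^{1/(7+d)}$, the lower bound of Section A.4 applies to every element of $\Sigma_r$ and proves the claim.

Otherwise, take $f\equiv1$. Let $F\in\Sigma_r$ be the squared product Dirichlet kernel, normalized by $F(0)=1$. Then $\int F=1/M$, where $M=(2r+1)^d\le n$. Set
$$\delta=\frac M{8n},\qquad H=\sum_{i:\ \epsilon_i>1-\delta}F(\cdot-X_i).$$
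The function $1-\delta+\delta H$ belongs to $\Sigma_r$ and is feasible for (1). Moreover,
$$\mathbb E\,\mathbb P_nH=\frac\delta2\Big(1+\frac{n-1}M\Big)\le\frac18.$$
With probability at least $3/4$, we thus have $\mathbb P_nH\le1/2$, and so $\mathbb P_n(1-\widehat\sigma)\ge\delta/2$. When (8) also holds,
$$\|1-\widehat\sigma\|_1\ge\frac{\delta}{2(1+\kappa_n)}\ge\frac{c\,r^d}{n\log n}\ge\frac{c\,n^{-7/(7+d)}}{\log n}.$$

**Statement 3.** The function $\sqrt{1+f}$ has bounded $C^s$ norm. Approximating it by Jackson's theorem, squaring, and adding $Cr^{-s}$ gives $\sigma^*\in\Sigma_r$ with
$$1+f\le\sigma^*\le1+f+Cr^{-s}.$$
For a new observation,
$$\mathbb P(1+U_+>\widehat\sigma(X)\mid X=x)\ge\tfrac12(1+f-\widehat\sigma)_+(x).$$
This follows as before if $\widehat\sigma(x)\ge1$, and the probability equals one otherwise. Hence (9) and (10) hold with $1+f$ in place of $f$. The stated choice of $r$ completes the proof. ∎
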